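\documentclass[a4paper,final,reqno]{amsart}

\usepackage{bm,enumerate}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\bm{\mathsf{#1}}}
\newcommand{\cov}{\widehat{\mat A}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\sr}[1]{\varrho\left(#1\right)}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}^{m\times m}}
\newcommand{\FF}{\mathbb{F}^{m\times m}}
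\newcommand{\N}{\set{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\re}{Re}

\title[The strongest local criterion of Sassenfeld type]{The strongest local criterion of Sassenfeld type and its relation to H-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sassenfeld's criterion for the Gau\ss-Seidel method uses only the moduli of the entries, and it does not lead beyond H-matrices. We determine what can be gained from signs and phases. We call a criterion \emph{local} if it checks each row by means of entries and auxiliary data collected along walks of bounded length in the graph of the matrix, cannot detect cycles, and tolerates small perturbations of the entries. We prove that a real or complex matrix is certified as non-singular by some local criterion if and only if one explicit system of row inequalities, which amounts to a semidefinite program, is solvable. Equivalently, the matrix stays non-singular whenever each pair of opposite entries is multiplied by a unitary $2\times2$ matrix and its inverse. Scalar phases, which suffice in the Camion-Hoffman theorem, do not suffice here. We deduce the strongest local convergence criterion for the Gau\ss-Seidel method on complex matrices. We also show that the class of certifiable matrices becomes undecidable once non-singularity criteria may detect triangles.
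\end{abstract}

\maketitle

\section{Introduction}

By a result of Sassenfeld~\cite{Sas}, the Gau\ss-Seidel iteration for a matrix $\mat A=[a_{ij}]\in\CC$ converges if there are numbers $0<s_i<1$ such that
\begin{equation}\label{eq:SF}
\sum_{j<i}|a_{ij}|s_j+\sum_{j>i}|a_{ij}|<|a_{ii}|s_i,\qquad i=1,\ldots,m.
\end{equation}
Wihler~\cite{Wih} extended this criterion to splittings with an arbitrary H-matrix preconditioner, and found that the matrices obtained in this way are exactly the H-matrices. A similar barrier applies to all tests that depend only on the moduli $|a_{ij}|$. By the theorem of Camion and Hoffman~\cite{CH}, they can prove non-singularity only for H-matrices and their column permutations.

The appeal of~\eqref{eq:SF} has little to do with moduli, however. The criterion is \emph{local}: each row is checked separately, using its own entries and a few numbers supplied by its neighbours. Some local criteria do exploit signs. Diagonal dominance of the Hermitian part and the pivot recursion for tridiagonal matrices are examples, and both reach far beyond H-matrices. This raises the question of which matrices are accessible to local criteria at all.

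The aim of this paper is to answer this question for all criteria that pass information along the edges of the graph of the matrix, do not recognize cycles, and tolerate small changes of the entries (Def.~\ref{def:local}). One such criterion turns out to contain all others. To describe it, suppose that the graph has no isolated vertex. Attach to each ordered pair $(i,j)$ of neighbours a real number $w_{ij}\neq0$ and a complex number $c_{ij}$, with $c_{ji}=-\overline{c_{ij}}$, and let
\begin{equation}\label{eq:pq}
p_i=a_{ii}-\sum_{j}\frac{a_{ij}c_{ij}}{w_{ij}},\qquad
q_i=\sum_{j}\left(w_{ji}+\frac{|c_{ij}|^2}{w_{ij}}\right),
\end{equation}
where $j$ runs over the neighbours of $i$. The criterion asks that, in each row $i$, exactly one of the numbers $-q_i$ and $w_{ij}$ be negative, that the others be positive, and that
\begin{equation}\label{eq:explicit}
\sum_{j}\frac{|a_{ij}|^2}{w_{ij}}<\frac{|p_i|^2}{q_i}.
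\end{equation}
For a symmetric zero pattern, the choice $c_{ij}=0$ and $w_{ij}=|a_{ij}|$ gives Ostrowski's condition~\cite{Ost} that $|a_{ii}|^2$ exceed the product of the off-diagonal row and column sums. It is easy to see that~\eqref{eq:explicit} implies non-singularity. Our main result is the converse: if no such parameters exist, then there are \emph{singular} matrices that look locally like $\mat A$ to any prescribed accuracy.

These singular matrices are perturbed \emph{covers} of $\mat A$. Covers as an obstruction to local computation go back to Angluin~\cite{Ang}; see~\cite{FHK} for tests with auxiliary data. The closest result for matrices that we know of is due to Ruozzi and Tatikonda~\cite{RT}: a real symmetric matrix with positive diagonal is an H-matrix if and only if all of its covers are positive definite. Invertibility of a symmetric operator on the infinite covering tree, which is a different property, was characterized in~\cite{AFH}. Moreover, positivity of polynomials in free unitary variables is known to be governed by sums of squares and semidefinite programs~\cite{HMP,FNT}, and finite permutation actions are known to approximate all unitary representations of a free group~\cite{LS}. Our Prop.~\ref{pr:index} is an explicit instance of the last two facts, with a direct proof.

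To the best of our knowledge, the reduction to unitary matrices of order two and the passage from a small singular value to an exactly singular matrix (Prop.~\ref{pr:singular}) are new. The latter is not automatic for non-normal matrices. For instance, a large bidiagonal matrix with diagonal entries $1$ and off-diagonal entries $2$ has a tiny singular value, yet no small change of these entries makes it singular.

\subsection*{Outline}

Some classical facts are recalled in~\S\ref{sc:H}, and local criteria are defined in~\S\ref{sc:local}. In~\S\ref{sc:index} we introduce the \emph{flux index} and identify it with the infimum of the singular values of all covers. The main result (Thm.~\ref{thm:main}) is proved in~\S\ref{sc:main}. There we also describe situations in which H-matrices remain the limit, and we treat the Gau\ss-Seidel method (Thm.~\ref{thm:GS}). In~\S\ref{sc:tri} we show that no decidable characterization exists for criteria that detect triangles. Some closing comments follow in~\S\ref{sc:concl}.

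\subsection*{Notation}

Throughout, $\F$ is $\R$ or $\C$. The \emph{graph} of $\mat A\in\FF$ has the vertices $1,\ldots,m$, and $i\ne j$ are \emph{neighbours} if $a_{ij}\neq0$ or $a_{ji}\neq0$. We write $\N_i$ for the set of neighbours of $i$, and we let
\[
\N_i^+:=\N_i\cup\{i\},\qquad r_i(\mat y):=\sum_{j\in\N_i^+}a_{ij}y_j\quad\text{for }\mat y\in\C^{\N_i^+}.
\]
The strictly lower, diagonal and strictly upper parts of $\mat A$ are $\mat L$, $\mat D$ and $\mat U$. Moduli $|\mat A|$ and the relations $\succeq$, $\succ$ are understood entry-wise. The symbols $\varrho$ and $\smin$ stand for the spectral radius and the smallest singular value. Norms without a subscript are Euclidean or spectral norms, and inner products are linear in the first argument.

\section{A brief review of classical facts}\label{sc:H}

Let $\mathfrak M(\mat A):=|\mat D|-|\mat L|-|\mat U|$. The set $\set H_m$ of (non-singular) H-matrices consists of all $\mat A\in\CC$ such that $\mathfrak M(\mat A)\mat u\succ\mat 0$ for some $\mat u\succ\mat 0$. We will use the following facts.

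\begin{enumerate}[(F1)]
\item We have $\mat A\in\set H_m$ if and only if $\mat D$ is non-singular and $\sr{|\mat D|^{-1}|\mat L+\mat U|}<1$. In this case $\mathfrak M(\mat A)^{-1}\succeq\mat 0$; see~\cite{BP}.\medskip

\item All $\mat B\in\CC$ with $|\mat B|=|\mat A|$ are non-singular if and only if a column permutation of $\mat A$ belongs to $\set H_m$; see~\cite{CH}.\medskip

\item In any inner product space, a sum of vectors of lengths $l_1,\ldots,l_n$ has length at least $\max\{0,\,2\max_jl_j-\sum_jl_j\}$. This value is attained by complex numbers of moduli $l_j$, since the $l_j$ are the sides of a closed planar polygon unless one of them exceeds the sum of the others.\medskip

\item Let
\begin{equation}\label{eq:Az}
\mat A(z):=\mat D+\mat L+z\mat U,\qquad z\in\C.
\end{equation}
If $\mat D$ is non-singular, then $\mat A(z)=\mat A(0)(\mat I-z\mat G)$, where $\mat G=-(\mat D+\mat L)^{-1}\mat U$ is the Gau\ss-Seidel iteration matrix. Hence the method is well defined and converges for all starting vectors if and only if $\mat A(z)$ is non-singular for all $|z|\le1$.
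\end{enumerate}

\section{Local criteria and covers}\label{sc:local}

A \emph{labelling} of a square matrix $\mat B=[b_{uv}]$ assigns an object $\ell_{uv}$, taken from an arbitrary set, to each pair $(u,v)$ of equal or neighbouring indices. Labels represent auxiliary data such as scalings, pivots, or the entries of a preconditioner.

The \emph{view of depth $d$} from a row $u$ is a rooted tree. Its nodes are the walks of length at most $d$ in the graph of $\mat B$ that start at $u$ and never immediately reverse a step. Each walk is joined to its extensions by one step. A walk ending at $v$ carries $b_{vv}$ and $\ell_{vv}$. A step from $v$ to $v'$ carries $b_{vv'},b_{v'v},\ell_{vv'},\ell_{v'v}$, and a mark telling whether $v<v'$. Apart from this the indices are forgotten, and isomorphic trees are identified. If the graph has no cycle of length at most $2d+1$, then the view contains all entries that couple indices within distance $d$ of $u$.

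\begin{definition}[Local criteria]\label{def:local}
A \emph{local test} over $\F$ is a set of views of some fixed depth, which are called admissible. We require that an admissible view remain admissible under all sufficiently small changes, within $\F$, of its diagonal entries and its non-zero off-diagonal entries. A matrix \emph{passes} the test if it has a labelling for which the views from all rows are admissible. The test is a \emph{local criterion} for a given property if every matrix over $\F$ that passes, of whatever size, has this property.
\end{definition}

We do not assume that a criterion is computable, or that it provides any norm estimate.

\begin{examples}
Condition~\eqref{eq:SF} is a local criterion of depth~1 for the convergence of the Gau\ss-Seidel method, with the labels $\ell_{ii}=s_i$. The condition $\mathfrak M(\mat A)\mat u\succ\mat 0$, with $\ell_{ii}=u_i>0$, is a local non-singularity criterion. It is passed precisely by the H-matrices, that is, by the Sassenfeld matrices of~\cite{Wih}. Any procedure in which neighbouring rows exchange continuous functions of their data for $d$ rounds, and then check strict inequalities, is a local test of depth~$d$.
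\end{examples}

\begin{definition}[Twists and covers]
A \emph{twist of order $k$} of $\mat A\in\CC$ is a block matrix
\[
\mat A^{\mat V}=[a_{ij}\mat V_{ij}]\in\C^{km\times km},
\]
where the $\mat V_{ij}\in\C^{k\times k}$ are unitary, $\mat V_{ji}=\mat V_{ij}^*$, and $\mat V_{ii}=\mat I$. If all $\mat V_{ij}$ are permutation matrices, then the twist is called a \emph{cover}, and is denoted by $\cov$.
\end{definition}

We call $\mat B$ an \emph{$\eps$-perturbation} of a matrix $\mat M$ if corresponding entries differ by at most $\eps$, and every off-diagonal zero of $\mat M$ is a zero of $\mat B$.

\begin{lemma}\label{lem:lift}
If $\mat A\in\FF$ passes a local test over $\F$, then there is $\eps>0$ such that all $\eps$-perturbations over $\F$ of all covers of $\mat A$ pass this test.
\end{lemma}

\begin{proof}
Give each entry of a cover the label of the corresponding entry of $\mat A$. A row in block $i$ has exactly one neighbour in each block $j\in\N_i$, and it precedes this neighbour if and only if $i<j$. Hence its view is the view from row $i$ of $\mat A$. Only $m$ views occur, so one value of $\eps$ serves for all of them. We take it smaller than the moduli of the non-zero entries of $\mat A$, so that perturbations leave the graph unchanged.
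\end{proof}

\section{Flux index}\label{sc:index}

A \emph{flux} is a family of Hermitian forms $F_{ij}$ on $\C^2$, one for each ordered pair of neighbours, such that $F_{ij}(\xi,\eta)=-F_{ji}(\eta,\xi)$. In coordinates,
\begin{equation}\label{eq:flux}
F_{ij}(\xi,\eta)=w_{ij}|\eta|^2-w_{ji}|\xi|^2+2\re(c_{ij}\xi\overline\eta),\qquad w_{ij}\in\R,\quad c_{ji}=-\overline{c_{ij}}.
\end{equation}
We write $F_i(\mat y):=\sum_{j\in\N_i}F_{ij}(y_i,y_j)$. The two contributions of each edge cancel, so that
\begin{equation}\label{eq:cancel}
\sum_{i=1}^mF_i(\mat x)=0\qquad\forall\,\mat x\in\C^m.
\end{equation}

\begin{definition}[Flux index]
The \emph{flux index} $\varphi(\mat A)$ of $\mat A\in\CC$ is the supremum of all $\sigma\ge0$ for which there is a flux with
\begin{equation}\label{eq:LMI}
\sigma^2|y_i|^2\le|r_i(\mat y)|^2+F_i(\mat y)\qquad\forall\,\mat y\in\C^{\N_i^+},\quad i=1,\ldots,m.
\end{equation}
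\end{definition}

Thus $\varphi(\mat A)^2$ is the value of a semidefinite program. Besides $\sigma^2$, it has four real unknowns per edge, and there is one constraint of size $|\N_i^+|$ per row.

To describe the dual program, consider vectors $\mat v_{ij}$, $j\in\N_i^+$, which lie in a common inner product space for each fixed $i$. We call them a \emph{configuration} if $\sum_i\|\mat v_{ii}\|^2=1$ and if, for each edge, the pairs $(\mat v_{ii},\mat v_{ij})$ and $(\mat v_{ji},\mat v_{jj})$ have the same Gram matrix. In particular, the length $\nu_j:=\|\mat v_{ij}\|\le1$ does not depend on $i$. The \emph{residual} of the configuration is
\[
\sum_{i=1}^m\Big\|\sum_{j\in\N_i^+}a_{ij}\mat v_{ij}\Big\|^2.
\]

\begin{lemma}[Two dimensions suffice]\label{lem:dual}
The least residual of a configuration is $\varphi(\mat A)^2$. It is attained by a configuration of the form
\begin{equation}\label{eq:conf}
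\mat v_{ij}=(\alpha_{ij},\beta_{ij})\in\C^2,\qquad\mat v_{ii}=(\nu_i,0).
\end{equation}
If $\mat A$ is real, then all $\alpha_{ij}$ can be chosen real.
\end{lemma}

\begin{proof}
Let $\mat X^i$ be the Gram matrix of the vectors $\mat v_{ij}$, $j\in\N_i^+$. We minimize a linear function of the positive semidefinite matrices $\mat X^1,\ldots,\mat X^m$. The constraints are that $\sum_iX^i_{ii}=1$, and that $\mat X^i$ and $\mat X^j$ agree on $\{i,j\}\times\{i,j\}$ for each edge. The feasible set is compact, and it contains the positive definite point $\mat X^i=m^{-1}\mat I$. Hence the minimum is attained and equals the value of the Lagrangian dual~\cite{VB}. Let $\lambda$ be the multiplier of the normalization, and let the Hermitian form $F_{ij}$ be the multiplier of an edge. The dual maximizes $\lambda$ subject to~\eqref{eq:LMI} with $\lambda$ in place of $\sigma^2$, so its value is $\varphi(\mat A)^2$. If $\mat A$ is real, then the real parts of optimal matrices $\mat X^i$ are optimal as well, and we use these.

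Now take an optimal configuration and fix $i$. If $\nu_i>0$, write $\mat v_{ij}=\alpha_{ij}\nu_i^{-1}\mat v_{ii}+\mat z_j$ with $\mat z_j\perp\mat v_{ii}$. If $\nu_i=0$, let $\alpha_{ij}=0$ and $\mat z_j=\mat v_{ij}$. Row $i$ contributes
\[
\Big|\sum_ja_{ij}\alpha_{ij}\Big|^2+\Big\|\sum_ja_{ij}\mat z_j\Big\|^2
\]
to the residual. By~(F3), there are $\beta_{ij}\in\C$ with $|\beta_{ij}|=\|\mat z_j\|$ and $|\sum_ja_{ij}\beta_{ij}|\le\|\sum_ja_{ij}\mat z_j\|$. Replacing $\mat v_{ij}$ by $(\alpha_{ij},\beta_{ij})$ preserves the Gram matrix of each pair $(\mat v_{ii},\mat v_{ij})$, and it does not increase the residual.
\end{proof}

Next, we explain how covers are built from random data. We call random vectors $\mat Y^i\in\F^{\N_i^+}$, $i=1,\ldots,m$, \emph{compatible} if, for each edge, the pairs $(Y^i_i,Y^i_j)$ and $(Y^j_i,Y^j_j)$ have the same distribution. Given a cover $\cov$ and a vector $\mat x$ of matching size, the \emph{pattern} of $\mat x$ at a row $u$ in block $i$ is the vector $\mat y\in\F^{\N_i^+}$ of the values of $\mat x$ at $u$ and at its neighbours. Note that $(\cov\mat x)_u=r_i(\mat y)$. The following construction is familiar from graph-cover decoding~\cite{VK}.

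\begin{lemma}\label{lem:real}
Let $\mat Y^1,\ldots,\mat Y^m$ be compatible, and let each of them take finitely many values, all with positive probability. Then there are a cover of some order $k$ and a vector $\mat x\in\F^{km}$ whose patterns in block $i$ are exactly the values of $\mat Y^i$, for each $i$. Their relative frequencies can be made arbitrarily close to their probabilities.
\end{lemma}

\begin{proof}
Compatibility and normalization are linear equations with integer coefficients for the probabilities. They therefore have positive rational solutions arbitrarily close to the given one. Choose such a solution, with common denominator $k$, and assign the values of $\mat Y^i$ to the $k$ rows of block $i$ with the resulting multiplicities. For an edge $\{i,j\}$, each pair $(y_i,y_j)$ occurs equally often in the blocks $i$ and $j$. Let $\mat V_{ij}$ match rows with equal pairs. For a row $u$ in block $i$ with assigned value $\mat y$, let $x_u:=y_i$. Then $\mat y$ is the pattern of $\mat x$ at $u$.
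\end{proof}

Finitely many values are obtained by rounding. For $0<\delta<1/2$, fix a Borel map $R_\delta$ from $\{\xi\in\F:|\xi|\le1\}$ to a finite subset of $\F$ such that
\[
R_\delta(\xi)=0\quad\text{if }|\xi|<\delta,\qquad|R_\delta(\xi)-\xi|\le\delta|\xi|\quad\text{if }|\xi|\ge\delta.
\]
For compatible vectors with $|Y^i_j|\le\nu_j\le1$, we define
\begin{equation}\label{eq:round}
\widetilde Y^i_j:=\nu_jR_\delta(Y^i_j/\nu_j),
\end{equation}
which is understood to be $0$ if $\nu_j=0$. Then $|\widetilde Y^i_j-Y^i_j|\le\delta$. The rounding of component $j$ does not depend on $i$, so the vectors $\widetilde{\mat Y}^i$ are again compatible.

\begin{proposition}\label{pr:index}
Every twist of $\mat A\in\CC$ satisfies $\smin(\mat A^{\mat V})\ge\varphi(\mat A)$, and equality holds for some twist of order~2. Moreover, $\varphi(\mat A)=\inf\smin(\cov)$, where the infimum is over all covers.
\end{proposition}

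\begin{proof}
Let $\mat x=(\mat x_1,\ldots,\mat x_m)$ be a unit vector with blocks in $\C^k$. The vectors $\mat v_{ij}=\mat V_{ij}\mat x_j$ form a configuration with residual $\|\mat A^{\mat V}\mat x\|^2$. The lower bound thus follows from Lem.~\ref{lem:dual}.

Conversely, consider the optimal configuration~\eqref{eq:conf}. For each edge, the equality of the Gram matrices yields a unitary $\mat V_{ij}\in\C^{2\times2}$ that maps $(\mat v_{ji},\mat v_{jj})$ to $(\mat v_{ii},\mat v_{ij})$. Let $\mat V_{ji}=\mat V_{ij}^*$ and $\mat x_i=\mat v_{ii}$. Then $\mat V_{ij}\mat x_j=\mat v_{ij}$ for all $j\in\N_i^+$, and hence $\|\mat A^{\mat V}\mat x\|=\varphi(\mat A)$.

Finally, let $\bm\omega$ be uniformly distributed on the unit sphere of $\C^2$, and put
\begin{equation}\label{eq:Y}
Y^i_j:=\langle\mat v_{ij},\bm\omega\rangle.
\end{equation}
These vectors are compatible by unitary invariance. They satisfy $\sum_i\mathbb E|Y^i_i|^2=1/2$ and $\sum_i\mathbb E|r_i(\mat Y^i)|^2=\varphi(\mat A)^2/2$. After rounding, Lem.~\ref{lem:real} gives covers and vectors for which $k^{-1}\|\mat x\|^2$ and $k^{-1}\|\cov\mat x\|^2$ are arbitrarily close to these two numbers.
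\end{proof}

\section{Flux dominant matrices}\label{sc:main}

\subsection{Definition of flux dominant matrices}

\begin{definition}[Flux dominance]
A matrix $\mat A\in\CC$ is \emph{flux dominant} if there is a flux such that, for $i=1,\ldots,m$,
\begin{equation}\label{eq:dom}
F_i(\mat y)>0\qquad\text{for all }\mat y\in\C^{\N_i^+}\setminus\{\mat 0\}\text{ with }r_i(\mat y)=0.
\end{equation}
\end{definition}

\begin{remark}\label{rem:crit}
A flux dominant matrix is non-singular. Indeed, if $\mat A\mat x=\mat 0$ and $\mat x\ne\mat 0$, then all terms in~\eqref{eq:cancel} are non-negative and at least one is positive. By compactness of the unit sphere, \eqref{eq:dom} persists under small changes of the entries and of the flux. Hence flux dominance is a local non-singularity criterion of depth~1, with the labels $\ell_{ij}=(w_{ij},c_{ij})$. Row $i$ checks~\eqref{eq:dom} and the relations $c_{ji}=-\overline{c_{ij}}$.
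\end{remark}

The vector $\mat y$ can be eliminated from the definition, which leads to the inequalities announced in the introduction. An isolated vertex $i$ only contributes the condition $a_{ii}\neq0$.

\begin{proposition}[Explicit form]\label{pr:explicit}
Suppose that the graph of $\mat A$ has no isolated vertex. Then $\mat A$ is flux dominant if and only if there are $w_{ij}\in\R\setminus\{0\}$ and $c_{ij}=-\overline{c_{ji}}\in\C$ such that, for each $i$, one of the numbers $-q_i$ and $w_{ij}$, $j\in\N_i$, is negative, the others are positive, and~\eqref{eq:explicit} holds.
\end{proposition}

\begin{proof}
Since~\eqref{eq:dom} is an open condition, it suffices to consider fluxes for which all $w_{ij}$ and all $q_i$ from~\eqref{eq:pq} are non-zero. In the variables $z_i=y_i$ and $z_j=y_j+c_{ij}y_i/w_{ij}$, we have
\[
F_i(\mat y)=-q_i|z_i|^2+\sum_{j\in\N_i}w_{ij}|z_j|^2,\qquad r_i(\mat y)=p_iz_i+\sum_{j\in\N_i}a_{ij}z_j.
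\]
Suppose that~\eqref{eq:dom} holds in all rows. The form $F_i$ cannot have two negative coefficients, because it is positive on a subspace of codimension at most one. It cannot be positive definite either, because the argument of Rem.~\ref{rem:crit} would then show that the other $m-1$ homogeneous equations have only the trivial solution. So exactly one coefficient is negative.

Now assume this sign pattern. If $r_i=0$, then both~\eqref{eq:explicit} and~\eqref{eq:dom} fail. Otherwise, the kernel of $r_i$ is the $F_i$-orthogonal complement of the vector with $z_i=-\overline{p_i}/q_i$ and $z_j=\overline{a_{ij}}/w_{ij}$. By Sylvester's law of inertia, $F_i$ is positive definite on this complement if and only if it is negative at this vector. This is~\eqref{eq:explicit}.
\end{proof}

\subsection{Characterization of flux dominant matrices}

The central step is to turn a configuration with residual zero into a singular matrix. For this, the error in \emph{every} row must be small relative to the values of the vector in that row, even where these values are tiny. Here Lem.~\ref{lem:dual} is essential. In two dimensions, the values that occur in a row either never vanish simultaneously, or they are proportional to each other.

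\begin{proposition}[Singular covers]\label{pr:singular}
Let $\mat A\in\FF$ with $\varphi(\mat A)=0$, and let $\eps>0$. Then some cover of $\mat A$ has a singular $\eps$-perturbation over $\F$.
\end{proposition}

\begin{proof}
Take the configuration~\eqref{eq:conf}, so that $\sum_ja_{ij}\mat v_{ij}=\mat 0$ for all $i$. The positions of row $i$ that may be perturbed are
\[
\set J_i:=\{i\}\cup\{j:a_{ij}\ne0\},\qquad\text{and we let}\qquad|\mat y|_i:=\max_{j\in\set J_i}|y_j|.
\]
We will construct compatible random vectors $\mat Y^i\in\F^{\N_i^+}$ with $|Y^i_j|\le\nu_j$, such that $Y^i_i\neq0$ almost surely if $\nu_i>0$, and such that each row $i$ is of one of the following types.
\begin{enumerate}[(a)]
\item There is a constant $\kappa>0$ with $|\mat Y^i|_i\ge\kappa$, and $|r_i(\mat Y^i)|\le\frac\eps2|\mat Y^i|_i$.
\item We have $r_i(\mat Y^i)=0$, and there is a random number $Z\in[0,1]$ with $|Y^i_j|=\nu_jZ$ for all $j\in\set J_i$.
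\end{enumerate}

\emph{Step 1: The complex case.} Use~\eqref{eq:Y}, for which $r_i(\mat Y^i)=0$. If the vectors $\mat v_{ij}$, $j\in\set J_i$, span $\C^2$, then row $i$ is of type~(a). Otherwise, they are multiples of one unit vector, and row $i$ is of type~(b).\smallskip

\emph{Step 2: The real case.} The numbers $\alpha_{ij}$ are now real, so we may regard~\eqref{eq:conf} as a configuration in $\R\times\C=\R^3$ with residual zero. Let $0<\tau<1/2$. Project the uniform distribution on the unit sphere of $\R^3$ to the first two coordinates, and condition the result on having length at least $\tau$. This gives a distribution $\mu$ on $\R^2$, which has a density and is invariant under orthogonal maps. Let $\bm\omega'$ have the distribution $\mu$. We will arrange that, for each $j\in\N_i$,
\begin{equation}\label{eq:law}
(Y^i_i,Y^i_j)\quad\text{is distributed as}\quad\left(\langle\mat f,\bm\omega'\rangle,\langle\mat g,\bm\omega'\rangle\right),
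\end{equation}
where $\mat f,\mat g\in\R^2$ have the same Gram matrix as $\mat v_{ii},\mat v_{ij}$. This distribution depends only on the Gram matrix, so~\eqref{eq:law} implies compatibility.

Suppose first that the vectors $\mat v_{ij}$, $j\in\set J_i$, lie in a two-dimensional subspace, which we identify with $\R^2$. Replace each $\mat v_{ij}$ with $j\notin\set J_i$ by a vector of this subspace with the same length and the same inner product with $\mat v_{ii}$. Then $Y^i_j:=\langle\mat v_{ij},\bm\omega'\rangle$ satisfies~\eqref{eq:law} and $r_i(\mat Y^i)=0$. Since $\|\bm\omega'\|\ge\tau$, the row is of type~(a) or~(b), as in Step~1.

Suppose next that the vectors $\mat v_{ij}$, $j\in\set J_i$, span $\R^3$. A uniform point of the sphere has the form
\begin{equation}\label{eq:sphere}
\bm\omega=\big(s,\sqrt{1-s^2}\,e^{\mathrm i\theta}\big),
\end{equation}
where the angle $\theta$ is uniform and independent of $s$. Consequently, given that the first coordinate of $\bm\omega'$ is $s$, its second coordinate is distributed as $\sqrt{1-s^2}\cos\psi$, with $\psi$ uniform on
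\[
\Omega_s:=\{\psi:\,s^2+(1-s^2)\cos^2\psi\ge\tau^2\}.
\]
This set arises from the circle by removing two (possibly empty) arcs centred at $\pm\pi/2$, whose common half-length is at most $\arcsin\tau\le2\tau$. Let $T_s$ compress the two half circles between $\pm\pi/2$ linearly towards their midpoints, onto $\Omega_s$. This map takes the uniform distribution on the circle to that on $\Omega_s$, and it moves each angle by at most $2\tau$.

Now draw $s$ from the first marginal of $\mu$, and draw an independent uniform angle $\theta$. Write $\beta_{ij}=|\beta_{ij}|e^{\mathrm i\theta_j}$, and define
\[
Y^i_j:=\alpha_{ij}s+|\beta_{ij}|\sqrt{1-s^2}\,\cos T_s(\theta-\theta_j).
\]
For each $j$, the point $(s,\sqrt{1-s^2}\cos T_s(\theta-\theta_j))$ has the distribution $\mu$. Hence $|Y^i_j|\le\nu_j$, and~\eqref{eq:law} holds with $\mat f=(\nu_i,0)$ and $\mat g=(\alpha_{ij},|\beta_{ij}|)$. Moreover, $Y^i_j$ differs by at most $2\tau$ from $y_j:=\langle\mat v_{ij},\bm\omega\rangle$, where $\bm\omega$ is the unit vector~\eqref{eq:sphere} formed with the present $s$ and $\theta$. We have $r_i(\mat y)=0$. By the spanning assumption, $|\mat y|_i$ is bounded below by a positive constant that is independent of $\tau$. We may thus fix $\tau$ so small that all of these rows are of type~(a).\smallskip

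\emph{Step 3: Rounding.} We claim that, for small $\delta$, the vectors~\eqref{eq:round} satisfy
\begin{equation}\label{eq:rowwise}
|r_i(\widetilde{\mat Y}^i)|\le\eps\,|\widetilde{\mat Y}^i|_i,\qquad i=1,\ldots,m.
\end{equation}
For type~(a), we have $|\widetilde{\mat Y}^i|_i\ge\kappa-\delta$, and the left-hand side is at most $\frac\eps2(|\widetilde{\mat Y}^i|_i+\delta)+\delta\|\mat A\|_\infty$. For type~(b) with $Z<\delta$, all components in $\set J_i$ are rounded to zero, and both sides vanish. For type~(b) with $Z\ge\delta$, all of these components have relative error at most $\delta$, so that
\[
|r_i(\widetilde{\mat Y}^i)|\le\delta\|\mat A\|_\infty|\mat Y^i|_i\le2\delta\|\mat A\|_\infty|\widetilde{\mat Y}^i|_i.
\]
This proves~\eqref{eq:rowwise}. Some $\nu_i$ is positive, and for small $\delta$ the corresponding $\widetilde Y^i_i$ is non-zero with positive probability.\smallskip

\emph{Step 4: Perturbation.} By Lem.~\ref{lem:real}, there are a cover $\cov$ and a vector $\mat x\ne\mat 0$ over $\F$ all of whose patterns satisfy~\eqref{eq:rowwise}. We correct each row as in~\cite{OP}. If a row in block $i$ has a pattern $\mat y$ with $r_i(\mat y)\neq0$, choose $j\in\set J_i$ with $|y_j|=|\mat y|_i$, and subtract $r_i(\mat y)/y_j$ from the corresponding entry. The result is an $\eps$-perturbation $\mat B$ of $\cov$ with $\mat B\mat x=\mat 0$.
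\end{proof}

We can now show that flux dominance contains every local non-singularity criterion.

\begin{theorem}\label{thm:main}
For $\mat A\in\FF$, the following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item $\mat A$ passes some local non-singularity criterion over $\F$.
\item For some $\eps>0$, all $\eps$-perturbations over $\F$ of all covers of $\mat A$ are non-singular.
\item $\varphi(\mat A)>0$, that is, the covers of $\mat A$ have uniformly bounded inverses in the spectral norm.
\item All twists of $\mat A$ of order~2 are non-singular.
\item $\mat A$ is flux dominant.
\end{enumerate}
\end{theorem}

\begin{proof}
Lem.~\ref{lem:lift} shows that (i) implies~(ii), and Prop.~\ref{pr:singular} shows that (ii) implies~(iii). By Prop.~\ref{pr:index}, (iii) and~(iv) are equivalent. Assume~(iii), and take a flux that satisfies~\eqref{eq:LMI} with some $\sigma>0$. Add the form $m^{-1}\sigma^2(|\eta|^2-|\xi|^2)$ to each $F_{ij}$. Since $|\N_i|\le m-1$, the new flux satisfies
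\begin{equation}\label{eq:strict}
F_i(\mat y)\ge\frac{\sigma^2}{m}\sum_{j\in\N_i^+}|y_j|^2\qquad\text{whenever }r_i(\mat y)=0,
\end{equation}
which gives~(v). Finally, (v) implies~(i) by Rem.~\ref{rem:crit}.
\end{proof}

In contrast to~(F2), scalar phases are not enough in~(iv).

\begin{example}[Order two is necessary]
Consider two triangles joined by an edge,
\[
\mat A=\begin{pmatrix}
0&1&1&2&0&0\\
1&0&1&0&0&0\\
1&1&0&0&0&0\\
2&0&0&0&1&-1\\
0&0&0&-1&0&1\\
0&0&0&1&-1&0
\end{pmatrix}.
\]
After a block diagonal unitary similarity, any twist has $\mat V_{ij}=\mat I$ on all edges except for $\mat S:=\mat V_{23}$ and $\mat T:=\mat V_{56}$. Eliminating $\mat x_2,\mat x_3,\mat x_5,\mat x_6$ from $\mat A^{\mat V}\mat x=\mat 0$ leaves $2\mat x_4=(\mat S+\mat S^*)\mat x_1$ and $2\mat x_1=(\mat T^*-\mat T)\mat x_4$. The twist is therefore singular if and only if $4$ is an eigenvalue of $(\mat T^*-\mat T)(\mat S+\mat S^*)$. For order~1 this product is purely imaginary, so all such twists are non-singular. For
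\[
\mat S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mat T=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
the product has the eigenvalues $\pm4$. Hence no local criterion proves that $\mat A$ is non-singular.
\end{example}

\subsection{Relation to H-matrices}

In two important situations, signs do not help. The last part of the following result is a variant of the theorem of~\cite{RT}.

\begin{corollary}\label{cor:H}
Every column permutation of an H-matrix is flux dominant. Conversely, let $\mat A\in\CC$ be flux dominant. If $a_{ij}a_{ji}=0$ for all $i\ne j$, then a column permutation of $\mat A$ belongs to $\set H_m$. If $\mat A$ is Hermitian positive definite, then $\mat A\in\set H_m$.
\end{corollary}

\begin{proof}
Suppose that $\mat B=[a_{i,\pi(j)}]\in\set H_m$ and $\mat A^{\mat V}\mat x=\mat 0$. By the triangle inequality, the numbers $y_j=\|\mat x_{\pi(j)}\|$ satisfy $\mathfrak M(\mat B)\mat y\preceq\mat 0$. Thus $\mat x=\mat 0$ by~(F1), and Thm.~\ref{thm:main} applies.

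If $\mat A$ is flux dominant, then its twists of order~1 are non-singular by Thm.~\ref{thm:main} and Prop.~\ref{pr:index}. If all products $a_{ij}a_{ji}$, $i\neq j$, vanish, then every matrix with the same moduli as $\mat A$ becomes such a twist once its rows are scaled to match the diagonal of $\mat A$. Hence~(F2) applies. If $\mat A$ is Hermitian positive definite, then these twists form a connected set of non-singular Hermitian matrices, which contains $\mat A$ and $\mathfrak M(\mat A)$. So $\mathfrak M(\mat A)$ is positive definite, and~(F1) yields $\mat A\in\set H_m$.
\end{proof}

\begin{examples}
In general, the class is much larger.
\begin{enumerate}[(a)]
\item A non-singular matrix whose graph is a forest is flux dominant, since its twists are unitarily similar to $\mat A\otimes\mat I$.
\item If $\mat A+\mat A^*$ is an H-matrix with positive diagonal, then $\mat A$ is flux dominant. Indeed, $2\re\langle\mat A^{\mat V}\mat x,\mat x\rangle\ge\mat y^\top\mathfrak M(\mat A+\mat A^*)\mat y>0$ for $\mat x\ne\mat 0$, where $y_j=\|\mat x_j\|$.
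\item Condition~(iv) is invariant under non-singular diagonal scalings on either side. By~(b), the class therefore contains the saddle point matrices $\left(\begin{smallmatrix}\mat H_1&\mat B\\\mat B^*&-\mat H_2\end{smallmatrix}\right)$, where $\mat H_1,\mat H_2$ are Hermitian H-matrices with positive diagonal, and $\mat B$ is arbitrary.
\end{enumerate}
\end{examples}

\begin{remark}[Eigenvalue inclusion]
Let $\Sigma(\mat A)$ be the union of the spectra of all twists of order~2. By Thm.~\ref{thm:main}, the matrix $\mat A-\lambda\mat I$ passes a local non-singularity criterion over $\C$ if and only if $\lambda\notin\Sigma(\mat A)$. Hence $\Sigma(\mat A)$ is the smallest eigenvalue inclusion set that local criteria can provide. It is contained in the minimal Ger\v{s}gorin set $\{\lambda:\mat A-\lambda\mat I\notin\set H_m\}$ of~\cite{Var}.
\end{remark}

\subsection{Application to the Gau\ss-Seidel method}

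We return to Sassenfeld's problem. Since the parameter $z$ in~\eqref{eq:Az} is complex, we consider criteria that are valid for complex matrices, as~\eqref{eq:SF} is.

\begin{theorem}\label{thm:GS}
For $\mat A\in\CC$, the following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item $\mat A$ passes some local criterion over $\C$ for the convergence of the Gau\ss-Seidel method.
\item $\mat A(z)$ is flux dominant for all $|z|\le1$.
\item The Gau\ss-Seidel method converges for all twists of $\mat A$ of order~2.
\end{enumerate}
A single local criterion of depth~1 is passed by all of these matrices. For each of them, there are $C>0$ and $0<\vartheta<1$ such that the iteration matrix $\mat G$ of every cover satisfies $\|\mat G^n\|\le C\vartheta^n$ for all $n\ge0$.
\end{theorem}

\begin{proof}
The operation~\eqref{eq:Az} commutes with twisting, so (ii) and~(iii) are equivalent by~(F4) and Thm.~\ref{thm:main}.

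Assume~(i), and take $\eps$ from Lem.~\ref{lem:lift}. For $0<|z|\le1$, every $|z|\eps$-perturbation of a cover of $\mat A(z)$ has the form $\mat B(z)$, where $\mat B$ is an $\eps$-perturbation of a cover of $\mat A$. It is non-singular by~(F4), so $\mat A(z)$ is flux dominant by Thm.~\ref{thm:main}. The same holds for $z=0$, since the twists of $\mat A(0)$ are triangular with non-zero diagonal entries.

Assume~(ii). For each $|z|\le1$, there is a flux on the graph of $\mat A$ that satisfies~\eqref{eq:dom} for the rows of $\mat A(z)$. This includes $z=0$, where edges may disappear, because the derivation of~\eqref{eq:strict} is valid on any larger graph. Such a flux remains valid for nearby values of $z$, and the valid fluxes for a given $z$ form a convex set. By a partition of unity, we can choose the flux to depend continuously on $z$.

Now consider the following test for a matrix $\mat B$. The labels are continuous functions $z\mapsto(w_{uv}(z),c_{uv}(z))$ on the closed unit disc. Row $u$ checks the relations $c_{vu}=-\overline{c_{uv}}$, and it checks~\eqref{eq:dom} for its row of $\mat B(z)$, for all $|z|\le1$. By compactness, this is a local test. It is a convergence criterion by~(F4) and Rem.~\ref{rem:crit}, and $\mat A$ passes it. This proves~(i).

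By Prop.~\ref{pr:index}, $\varphi(\mat A(z))$ is continuous in $z$. Hence it is bounded below by some $\varphi_0>0$ on a disc $|z|\le1/\vartheta$ with $\vartheta<1$. On this disc, every cover satisfies
\[
\|(\mat I-z\mat G)^{-1}\|=\|\cov(z)^{-1}\cov(0)\|\le\varphi_0^{-1}\big\||\mat A|\big\|=:C.
\]
Cauchy's estimate for the Taylor coefficients gives $\|\mat G^n\|\le C\vartheta^n$.
\end{proof}

A gain over H-matrices is only possible if the products of opposite entries point in different directions.

\begin{corollary}
Suppose that $\mat D$ is non-singular, and that all numbers $a_{ij}a_{ji}/(a_{ii}a_{jj})$, $i\ne j$, lie on one closed ray starting at the origin. Then the conditions of Thm.~\ref{thm:GS} hold if and only if $\mat A\in\set H_m$.
\end{corollary}

\begin{proof}
If $\mat A\in\set H_m$, then $\mat A(z)\in\set H_m$ for $|z|\le1$, and Cor.~\ref{cor:H} applies. Conversely, scale the rows so that $\mat D=\mat I$, and choose $|\zeta|=1$ with $\zeta a_{ij}a_{ji}\ge0$ for all $i\neq j$. For $0\le t\le1$, the matrix $\mat I-|\mat L|-t|\mat U|$ is a twist of order~1 of $\mat A(t\zeta)$, and is thus non-singular. The Perron root $\sr{|\mat L|+t|\mat U|}$ is continuous in $t$, vanishes at $t=0$, and never equals~1. Hence $\mat A\in\set H_m$ by~(F1).
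\end{proof}

\begin{example}[Convection-diffusion]
Consider central differences for a convection-diffusion equation on an $n\times n$ grid in lexicographic order, with $n\ge2$. The diagonal entries are $4$, the vertical couplings are $-1$, and the horizontal couplings are $-1-\gamma$ and $-1+\gamma$, where $\gamma>1$. Let $c=\cos(\pi/(n+1))$.

For $z\ne0$, the matrix $\mat A(z)$ is diagonally similar to $4\mat I+\sqrt z\,(\mat H+\mat K)$. Here the vertical part $\mat H$ is symmetric, and the horizontal part $\mat K$ is skew-symmetric with non-zero entries $\pm\sqrt{\gamma^2-1}$. Any twist $\mat H^{\mat V}$ is Hermitian with norm at most $2c$, and $\mat K^{\mat V}$ is skew-Hermitian with norm at most $2c\sqrt{\gamma^2-1}$. The eigenvalues of their sum thus have modulus at most $2c\gamma$, and $\mat H+\mat K$ attains this value.

The criterion of Thm.~\ref{thm:GS} therefore holds if and only if $c\gamma<2$, which is the full classical range of convergence. In contrast, $\mat A$ is an H-matrix if and only if $c(1+\sqrt{\gamma^2-1})<2$. As $n\to\infty$, the two thresholds for $\gamma$ tend to $2$ and $\sqrt2$.
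\end{example}

\section{Criteria that detect triangles}\label{sc:tri}

For rational matrices, flux dominance is decidable by real quantifier elimination. We now show that the inability to detect cycles is essential for such a result. Define a \emph{triangle test} as a local test of depth~1 whose views also contain the edges between the neighbours of the root, together with their data. In other words, row $i$ sees the whole principal submatrix on $\N_i^+$.

We use Slobodskoi's theorem~\cite{Slo}, see also~\cite{BW}: no algorithm decides, given a finite presentation of a group $\Gamma$ and a word $g$ in its generators, whether $g$ is trivial in every finite quotient of $\Gamma$.

\begin{theorem}\label{thm:tri}
No algorithm decides whether a given matrix with entries in $\{0,1,-1\}$ passes some triangle test that is a non-singularity criterion over $\F$.
\end{theorem}

\begin{proof}
Given $\Gamma$ and $g$, let $\Gamma'=\Gamma*\langle t\rangle$ be the free product with an infinite cyclic group, and let $h=gtg^{-1}t^{-1}$. If $g$ is trivial in all finite quotients of $\Gamma$, then $h$ acts trivially on every finite $\Gamma'$-set. Otherwise, $g$ moves a point $\omega$ of some finite $\Gamma$-set $\Omega$. Let $\Gamma$ act on the first factor of $\Omega\times\{\pm1\}$, and let $t$ exchange the two points over $\omega$. Then $h$ is a product of two disjoint transpositions.

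Attach a cylinder to the presentation complex of $\Gamma'$ along the loop $h$, triangulate, and take a barycentric subdivision. This effectively produces a finite connected simplicial complex $K$ with fundamental group $\Gamma'$, in which every triangle of the edge graph bounds a face. The free end of the cylinder is a cycle $\set C$ without chords, which represents $h$ up to conjugacy.

Number the vertices $1,\ldots,m$, starting with those of $\set C$, and let $a_{ii}=1$ for all $i$. On $\set C$, let $\mat A$ be $\mat I-\mat S$, where $\mat S$ is the cyclic shift along $\set C$ with the sign of one entry reversed. For any other edge $\{i,j\}$ with $i>j$, let $a_{ij}=1$. All remaining entries are zero. The graph of $\mat A$ is the edge graph of $K$. Moreover, $\mat A$ is block lower triangular, with the diagonal blocks $\mat I-\mat S,1,\ldots,1$.

Call a cover \emph{flat} if each triangle lifts to disjoint triangles. Flat covers correspond to finite covering spaces of $K$, and hence to finite $\Gamma'$-sets. The cycle $\set C$ lifts to cycles whose winding numbers $n$ are the cycle lengths of the permutation $h$. The diagonal block of such a cycle has determinant $1-(-1)^n$.

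If $g$ is non-trivial in some finite quotient, then $n=2$ occurs, and there is a singular flat cover. As in Lem.~\ref{lem:lift}, a flat cover passes every triangle test that $\mat A$ passes. So none of these tests is a non-singularity criterion.

Otherwise, every flat cover is block lower triangular with at most $m$ diagonal blocks, each of which is an identity or, up to a permutation, a direct sum of copies of $\mat I-\mat S$. Block forward substitution gives $\|\cov^{-1}\|_\infty\le M$, with $M$ independent of the flat cover. Consider the triangle test with labels $\ell_{uu}\in\{1,\ldots,m\}$ in which row $u$ checks two conditions. First, the labels map the graph in its view isomorphically onto the graph in the view from row $\ell_{uu}$ of $\mat A$. Second, corresponding entries differ by less than $1/(mM)$. Clearly $\mat A$ passes.

For any matrix that passes, the labels define a covering map of graphs under which triangles lift to triangles. All fibres have the same size because $K$ is connected. After a simultaneous permutation of rows and columns, the matrix therefore differs from a flat cover by less than $1/M$ in the $\infty$-norm, and it is non-singular.

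Thus $\mat A$ passes a criterion of the stated kind if and only if $g$ is trivial in every finite quotient of $\Gamma$.
\end{proof}

\section{Conclusions}\label{sc:concl}

We have shown that flux dominance plays the same role for local criteria as permuted H-matrices do for criteria based on moduli. Neither a larger depth nor more elaborate auxiliary data enlarge the class. Furthermore, any local proof of non-singularity entails a bound on the inverse that holds uniformly for all covers. For complex matrices, the same approach gives the strongest local extension of Sassenfeld's convergence criterion. Our bounds are in the spectral norm, whereas the Sassenfeld index of~\cite{Wih} controls the $\infty$-norm. We have not characterized the matrices for which uniform $\infty$-norm bounds hold, and we do not know whether Thm.~\ref{thm:GS} remains true for criteria that are only required to be valid for real matrices.

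\end{document}
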